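\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,array}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\def\e{\varepsilon}
\def\matA{\mathbf{A}}
\def\matC{\mathbf{C}}
\def\matI{\mathbf{I}}
\def\matM{\mathbf{M}}
\def\matQ{\mathbf{Q}}
\def\matR{\mathbf{R}}
\def\matX{\mathbf{X}}
\def\matY{\mathbf{Y}}
\def\matZ{\mathbf{Z}}
\def\matc{\mathbf{c}}
\def\mats{\mathbf{s}}
\def\matu{\mathbf{u}}
\def\matv{\mathbf{v}}
\def\matw{\mathbf{w}}
\def\matx{\mathbf{x}}
\def\matz{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proving Differential Privacy of Matrix Masking through Random Signs}
\author{Claude}
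\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Wu, Miao and Chen proved that random orthogonal matrix masking lowers the Gaussian noise variance needed to release a data set with $(\e,\delta)$-differential privacy. For large samples, the order in $\e$ drops from $1/\e^2$ to $1/\e$.
We give a short elementary proof of their theorem.
When there are $n$ individuals and $p$ attributes, the masked data can be simulated from the other records together with $n-p$ independent noisy copies of the record under protection, each rescaled and given a random sign.
The density ratio for these copies is a product of ratios of hyperbolic cosines, and it is controlled by the inequalities $\tanh t\le t$ and $ab\le (a+b)^2/4$.
No integral over a sphere and no eigenvalue estimate is needed.
The argument covers all parameter values in the original theorem and allows a smaller noise variance for each of them.
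\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS,DR} limits how much the distribution of a released output may depend on the record of one individual. When the output is an entire data set, meeting this requirement by noise addition alone is costly. Random orthogonal matrix masking~\citep{TFT} is a different protection technique, which mixes the rows of the data matrix and leaves the inner products of its columns unchanged. Masked data can be collected without showing the raw records to a central party~\citep{WCBZ,DMW}.

Ding, Wu, Miao and Chen~\citep{DWMC} combined the two techniques. Their main result (Theorem~3.4 of that paper) gives a noise level, defined through a non-central $\chi^2$ quantile, at which the combination is differentially private. Nghiem, Ding and Wu~\citep{NDW} later built on this guarantee in their study of logistic regression. The proof in~\citep{DWMC}, which is the only one we know of, conditions on part of the masking matrix and integrates out the rest. It then requires the marginal density of a point on a sphere, a differential inequality for a Bessel-type integral, and a spectral analysis of an indefinite quadratic form.

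In a separate line of research, lower bounds for signal detection are proved by giving the coordinates of a Gaussian mean independent random signs, so that the likelihood ratio becomes a product of hyperbolic cosines. We borrow this device from the work of Ingster~\citep{Ingster} and Baraud~\citep{Baraud}. We also use the classical fact that a matrix is determined by its Gram matrix up to an orthogonal factor; see~\citep[Proposition~4.1]{PBTB} for a recent application to the privacy of another mechanism.

In this paper, we show that random signs already account for the full guarantee of~\citep{DWMC}. Our new step is to spread the protected record evenly over many rows, with independent signs, before any density is written down. This leaves the distribution of the release unchanged and turns the problem into one about independent rows. From~\citep{DWMC} we retain the ideas of compressing the other records into $p$ rows and of bounding a log density ratio by a $\chi^2$ variable. The whole proof is in Section~\ref{sec:proof}, and it relies on no result from the papers above.

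\section{Mathematical Setup for Releasing a Masked Data Set Satisfying Differential Privacy}

We work in the setting of~\citep{DWMC}. A data set is an $n\times p$ matrix $\matX$, with one row per individual, whose entries satisfy $|x_{ij}|\le 1$. Every row therefore has Euclidean norm $\|\cdot\|$ at most $\sqrt p$. Throughout,
$$
m=n-p\ge 1,\qquad \e>0,\qquad 0<\delta<1,\qquad \sigma>0.
$$

\begin{definition}
Data sets $\matX$ and $\matX'$ are called neighbors when they agree outside a single row, and their values $\matx$ and $\matx'$ in that row satisfy $\|\matx-\matx'\|\le 1$.
\end{definition}

\begin{definition}
Write $P_\matX$ for probabilities computed with input $\matX$. A release $\matY$ is $(\e,\delta)$-DP when
$$
P_\matX[\matY\in\mathcal S]\le e^\e P_{\matX'}[\matY\in\mathcal S]+\delta
$$
for all neighbors $\matX,\matX'$ and all measurable sets $\mathcal S$.
\end{definition}

The mechanism under study, called setting (B) in~\citep{DWMC}, releases
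\begin{equation}\label{eq:model}
\matY=\matA(\matX+\matC).
\end{equation}
Here $\matC$ has independent $N(0,\sigma^2)$ entries, and $\matA$ is independent of $\matC$ and uniformly distributed on the $n\times n$ orthogonal matrices. The only property of $\matA$ that our proof needs is that $\matA\matQ$ is distributed as $\matA$ for each fixed orthogonal $\matQ$.

Let $\chi^2_k(a)$ be the distribution of the sum of squares of $k$ independent normal variables with unit variances whose squared means add up to $a$. Its upper $\delta$-quantile is written $\gamma_{\delta;k,a}$.

\section{Main Analysis Results}\label{sec:results}

\subsection{Reduction to independent rows}

Let $s_1,\dots,s_m$ be independent uniform signs $\pm1$, independent of $(\matA,\matC)$, and let $\matC_i$ be the $i$-th row of $\matC$. For a row vector $\matx$, define $\matZ(\matx)$ to be the $m\times p$ matrix with the independent rows
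\begin{equation}\label{eq:Z}
\matZ_i(\matx)=\frac{s_i\,\matx}{\sqrt m}+\matC_i,\qquad i=1,\dots,m,
\end{equation}
and let $f_\matx$ be its density. The signs serve only in the analysis; the mechanism remains~\eqref{eq:model}.

In the next two lemmas, $\matX$ and $\matX'$ are fixed neighbors with differing rows $\matx$ and $\matx'$. The first says that $\matY$ reveals no more about this row than $\matZ$ does.

\begin{lemma}\label{lem:signs}
For each measurable set $\mathcal S$, there is a measurable function $h$ with values in $[0,1]$ such that
$$
P_\matX[\matY\in\mathcal S]=E\,h(\matZ(\matx)),\qquad
P_{\matX'}[\matY\in\mathcal S]=E\,h(\matZ(\matx')).
$$
\end{lemma}

The second bounds the density ratio of $\matZ$.

\begin{lemma}\label{lem:ratio}
There is a unit vector $\matw$ such that, for every $m\times p$ matrix $\matz$ with rows $\matz_1,\dots,\matz_m$,
$$
\ln\frac{f_\matx(\matz)}{f_{\matx'}(\matz)}
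\le\frac{\sqrt p}{\sigma^2}\Big(1+\frac{T(\matz)}{m}\Big),
\qquad\text{where}\quad
T(\matz)=\frac1{\sigma^2}\sum_{i=1}^m\ip{\matz_i}{\matw}^2 .
$$
\end{lemma}

\subsection{Noise magnitude to achieve $(\e,\delta)$-DP}

Together the lemmas give the privacy guarantee. The second assertion below is Theorem~3.4 of~\citep{DWMC}.

\begin{theorem}\label{thm:main}
The mechanism~\eqref{eq:model} is $(\e,\delta)$-DP whenever
\begin{equation}\label{eq:new}
\sigma^2\e\ \ge\ \frac{\sqrt p}{n-p}\,\gamma_{\delta;\,n-p,\,p/\sigma^2}+\sqrt p .
\end{equation}
In particular, it is $(\e,\delta)$-DP for all $\sigma\ge\sigma_0$, where $\sigma_0$ is the largest root of
\begin{equation}\label{eq:old}
g(\sigma)=\frac{2\sqrt p+1}{2(n-p)}\,\gamma_{\delta;\,2(n-p),\,p/\sigma^2}+\sqrt p-\sigma^2\e .
\end{equation}
\end{theorem}

Estimating the quantile gives a condition in closed form.

\begin{cor}\label{cor:explicit}
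For $\e\le1$, the mechanism~\eqref{eq:model} is $(\e,\delta)$-DP whenever
\begin{equation}\label{eq:explicit}
\sigma^2\ \ge\ \frac{\sqrt p}{\e}\Big(2.4+\frac{\sqrt p+4\ln(1/\delta)}{n-p}\Big).
\end{equation}
\end{cor}

This contains Corollary~3.5 of~\citep{DWMC}, whose hypothesis, after squaring, reads
$$
\sigma^2\ \ge\ \frac{\sqrt p}{\e}\Big(9+\frac{4.5\,p+4.5\ln(1/\delta)}{n-p}\Big).
$$
We prove the lemmas and the theorem in Section~\ref{sec:proof}, and the corollary in Appendix~\ref{sec:appendix}.

\section{Discussion on the Implication of the Analysis Results}

Table~\ref{tab:compare} shows what becomes of each step of the original proof. The main saving comes from the random signs. In~\citep{DWMC}, the protected record is in effect multiplied by a uniform point on the unit sphere of $\mathbb R^m$, whose coordinates are dependent. But the release has the same distribution whichever point of that sphere is used, so we are free to choose the distribution of the point. Choosing $(s_1,\dots,s_m)/\sqrt m$ makes the coordinates independent. The differential inequality in~\citep[Lemma~5.2]{DWMC} then gives way to its one-dimensional counterpart, $\tanh t\le t$.

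\begin{table}[ht]
\caption{Comparison of the two proofs. Lemma numbers in the middle column refer to~\citep{DWMC}.}
\label{tab:compare}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.2cm}>{\raggedright\arraybackslash}p{6.2cm}>{\raggedright\arraybackslash}p{4.2cm}@{}}
\hline
Step & Original proof & This paper\\
\hline
Use of the mask & Conditional distribution of the mask given $p$ orthonormal vectors; an event in the joint space of output and mask & Equality of two Gram matrices\\
Density & Integral over a sphere (Lemma~5.1) & Average of two normal densities\\
Density ratio & Integration by parts in a Bessel-type integral (Lemma~5.2) & $0\le\tanh t\le t$ for $t\ge0$\\
Quadratic form & Diagonalization and a Frobenius norm computation (Lemma~5.3) & $ab\le(a+b)^2/4$\\
$\chi^2$ variable & Means and covariances of rotated rows (Lemma~5.3) & Read off from~\eqref{eq:Z}\\
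\hline
\end{tabular}
\end{table}

A second saving comes from bounding the log density ratio from above only, which is all that DP asks for. One square per row is then enough, so~\eqref{eq:new} has $n-p$ degrees of freedom where~\eqref{eq:old} has $2(n-p)$. By the law of large numbers, $\gamma_{\delta;k,a}/k\to1$ as $k\to\infty$. Thus, as $n\to\infty$ with the other parameters fixed, the requirement on $\sigma^2\e$ tends to $2\sqrt p$ in~\eqref{eq:new} and to $3\sqrt p+1$ in~\eqref{eq:old}. We do not claim that~\eqref{eq:new} is necessary.

Finally, Theorem~\ref{thm:main} also applies when the noise is added after masking. Given $\matA$, the matrix $\matA\matC$ is distributed as $\matC$, so $\matA\matX+\matC$ has the same distribution as~\eqref{eq:model}.

\section{Proofs of Main Results}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:signs}}

\begin{proof}
Let $\matR$ be the symmetric $p\times p$ square root of the Gram matrix of the $n-1$ rows shared by $\matX$ and $\matX'$. For a fixed column $\mats\in\{-1,1\}^m$, the $n\times p$ matrix
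$$
\matM_\mats=\begin{pmatrix}\mats\matx/\sqrt m\\ \matR\end{pmatrix}
\qquad\text{satisfies}\qquad
\matM_\mats^T\matM_\mats=\matx^T\matx+\matR^2=\matX^T\matX .
$$
Hence $\matX\matc\mapsto\matM_\mats\matc$, for $\matc\in\mathbb R^p$, is a well-defined linear isometry between the two column spaces. Extending it to $\mathbb R^n$ gives an orthogonal $\matQ$ with $\matM_\mats=\matQ\matX$. Since $(\matA\matQ,\matQ^T\matC)$ is distributed as $(\matA,\matC)$, the matrix
$$
\matA(\matM_\mats+\matC)=(\matA\matQ)(\matX+\matQ^T\matC)
$$
is distributed as $\matY$.

This holds for every fixed $\mats$, so it also holds for the random signs in~\eqref{eq:Z}. With those signs, the first $m$ rows of $\matM_\mats+\matC$ form $\matZ(\matx)$, which is independent of $(\matA,\matC_+)$, where $\matC_+$ consists of the last $p$ rows of $\matC$. Therefore $P_\matX[\matY\in\mathcal S]=E\,h(\matZ(\matx))$ for
$$
h(\matz)=P\left[\matA\begin{pmatrix}\matz\\ \matR+\matC_+\end{pmatrix}\in\mathcal S\right].
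$$
The same argument applies to $\matX'$, with the same $\matR$ and hence the same $h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
Let $\varphi$ be the $N(\mathbf 0,\sigma^2\matI_p)$ density. The $i$-th row of $\matZ(\matx)$ has density
$$
\tfrac12\varphi\Big(\matz_i-\frac{\matx}{\sqrt m}\Big)+\tfrac12\varphi\Big(\matz_i+\frac{\matx}{\sqrt m}\Big)
=\varphi(\matz_i)\,e^{-\frac{\|\matx\|^2}{2m\sigma^2}}\cosh a_i,
\qquad a_i=\frac{\ip{\matz_i}{\matx}}{\sigma^2\sqrt m}.
$$
Define $b_i$ in the same way from $\matx'$. As $0\le\tanh t\le t$ for $t\ge0$,
$$
\ln\cosh a_i-\ln\cosh b_i=\int_{|b_i|}^{|a_i|}\tanh t\,dt\le\tfrac12\max(a_i^2-b_i^2,\,0).
$$
The rows are independent, so
\begin{equation}\label{eq:ratio}
\ln\frac{f_\matx(\matz)}{f_{\matx'}(\matz)}
\le\frac{\|\matx'\|^2-\|\matx\|^2}{2\sigma^2}+\frac12\sum_{i=1}^m\max(a_i^2-b_i^2,\,0).
\end{equation}

The vectors $\matu=\matx-\matx'$ and $\matv=(\matx+\matx')/(2\sqrt p)$ have norm at most one. We can therefore write $(\matu+\matv)/2=r\matw$ with $0\le r\le1$ and $\|\matw\|=1$. Factoring the differences of squares gives
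$$
\|\matx'\|^2-\|\matx\|^2=-2\sqrt p\,\ip{\matu}{\matv}\le2\sqrt p
$$
and, by the inequality $ab\le(a+b)^2/4$ for real $a,b$,
$$
a_i^2-b_i^2=\frac{2\sqrt p}{m\sigma^4}\ip{\matz_i}{\matu}\ip{\matz_i}{\matv}
\le\frac{2\sqrt p}{m\sigma^4}\Big\langle\matz_i,\frac{\matu+\matv}{2}\Big\rangle^2
\le\frac{2\sqrt p}{m\sigma^4}\ip{\matz_i}{\matw}^2 .
$$
The last expression is nonnegative, so it also bounds $\max(a_i^2-b_i^2,0)$. Substituting both bounds into~\eqref{eq:ratio} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Recall that $\gamma_{\delta;k,a}$ is nondecreasing in $k$ and in $a$. Indeed, $\chi_k^2(a)$ is the distribution of $(N_1+\sqrt a)^2+N_2^2+\dots+N_k^2$ for independent standard normal $N_j$, and $P[|N_1+\sqrt a|\le t]$ decreases in $a$ because the normal density is symmetric and unimodal.

Assume~\eqref{eq:new} and put $\gamma=\gamma_{\delta;m,p/\sigma^2}$. Fix neighbors $\matX,\matX'$ and a measurable set $\mathcal S$, and take $h$, $\matw$ and $T$ from the two lemmas. Given the signs, the variables $\ip{\matZ_i(\matx)}{\matw}/\sigma$ are independent and normal with unit variances, and their squared means add up to $\ip{\matx}{\matw}^2/\sigma^2\le p/\sigma^2$. Thus
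$$
P[T(\matZ(\matx))>\gamma]\le\delta .
$$
On the set $\{T\le\gamma\}$, Lemma~\ref{lem:ratio} and~\eqref{eq:new} give $f_\matx\le e^\e f_{\matx'}$. Since $0\le h\le1$, Lemma~\ref{lem:signs} now yields
$$
P_\matX[\matY\in\mathcal S]=\int hf_\matx
\le\int_{\{T\le\gamma\}}hf_\matx+\delta
\le e^\e\int hf_{\matx'}+\delta
=e^\e P_{\matX'}[\matY\in\mathcal S]+\delta .
$$
This is the first assertion.

For the second, monotonicity in $a$ shows that $g$ is decreasing, so $g(\sigma)\le0$ for all $\sigma\ge\sigma_0$. This implies~\eqref{eq:new}, because $(2\sqrt p+1)/2>\sqrt p$ and $\gamma_{\delta;2m,p/\sigma^2}\ge\gamma_{\delta;m,p/\sigma^2}>0$.
\end{proof}

\appendix
\section{Proof of Corollary~\ref{cor:explicit}}\label{sec:appendix}

\begin{proof}
For $N\sim N(\mu,1)$, completing the square gives $Ee^{N^2/4}=\sqrt2\,e^{\mu^2/2}$. Hence $Ee^{W/4}=2^{m/2}e^{a/2}$ for $W\sim\chi^2_m(a)$, and Markov's inequality gives
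$$
\gamma_{\delta;m,a}\le2m\ln2+2a+4\ln(1/\delta).
$$
By~\eqref{eq:explicit} and $\e\le1$ we have $\sigma^2\ge2\sqrt p$, so $a=p/\sigma^2$ satisfies $2a\le\sqrt p$. The right side of~\eqref{eq:new} is then at most
$$
\sqrt p\,\Big(1+2\ln2+\frac{\sqrt p+4\ln(1/\delta)}{m}\Big).
$$
Since $1+2\ln2<2.4$, this is at most $\sigma^2\e$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
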